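# An exact convergence condition for generalized Benders decomposition with general dual functions

Claude

*Autonomous unpublished manuscript*

**Keywords:** Generalized Benders decomposition; general dual function; sequential strongness; finite convergence; iteration complexity

**Abstract.** We study generalized Benders decomposition with strong general dual functions for a lower semicontinuous value function on a compact metric space. Liu proved that uniform local strongness is sufficient for finite $\varepsilon$-termination. We give a strictly weaker condition, sequential strongness, which is necessary and sufficient for termination on all feasible instances, that is, for every first-stage cost, initial minorant, tolerance and choice of master solutions. For continuous cuts the condition reduces to a pointwise limit, and it cannot hold if the value function is discontinuous. We then consider Lipschitz costs, polyhedral domains in $\mathbb R^n$, and cuts whose slopes grow at most like the inverse distance to a known hyperplane arrangement. Here the condition can fail, but rounding the generating points gives termination in $O(\varepsilon^{-n(n+1)/2}\log(1/\varepsilon))$ iterations. In the worst case over this class, no choice of generating points does better.

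## 1. Introduction

Benders decomposition (Benders, 1962; Geoffrion, 1972) alternates between a master problem, which minimizes a lower model of a value function $f$, and a subproblem, which improves the model by a cut. Hooker and Ottosson (2003) and Bolusani and Ralphs (2022) allow the cut to be any minorant of $f$ that is *strong*, meaning exact at the point where it is generated. They prove termination on finite master domains.

For infinite domains, sufficient conditions based on continuity or closedness go back to Eaves and Zangwill (1971), Hogan (1973), Mayne and Polak (1984) and Flippo and Rinnooy Kan (1993); see also Horst and Tuy (1996, Chapter II). The closest work to ours is Liu (2026). That paper shows by example that strongness alone is insufficient on a compact domain, proves finite $\varepsilon$-termination under *uniform local strongness*, and points out that this condition is not necessary.

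The question matters for mixed-integer subproblems, where $f$ is often discontinuous while the available cuts are continuous. Examples are the reverse norm and augmented Lagrangian cuts of Ahmed et al. (2022) and the ReLU cuts of Deng and Xie (2024), implemented by Bansal and Küçükyavuz (2026). Zhang and Sun (2022) avoid the discontinuity by regularizing the subproblem. We take the subproblem and its cuts as given.

We prove the following.

1. Sequential strongness is necessary and sufficient for finite $\varepsilon$-termination on all feasible instances (Theorem 5). Infeasible instances have a separate exact condition (Proposition 6). Together these results strictly extend the main theorem of Liu (2026).
2. For continuous cuts, the condition is equivalent to a pointwise version of Liu's equicontinuity. It is then necessary already for continuous costs, a constant initial bound below $\min f$, and unique master solutions (Theorem 8). Hence no family of continuous cuts works for all costs when $f$ is discontinuous.
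3. If the cost is Lipschitz and the slopes of the cuts are controlled by a known hyperplane arrangement, rounding restores termination with an iteration bound that is optimal for this class (Theorem 11 and Proposition 13). The class contains Liu's counterexample and, for suitable cuts, finite-valued mixed-integer linear value functions with bounded integer variables.

The sufficiency proof in Theorem 5 follows the classical subsequence argument of the works above. To our knowledge, the exact condition, the converses and the iteration bounds are new.

Section 2 fixes the framework and Section 3 gives three examples. Section 4 proves the characterizations, Section 5 treats rounding, and Section 6 concludes.

## 2. Framework of generalized Benders decomposition

Throughout, $(X,d)$ is a non-empty compact metric space, $f:X\to\mathbb R\cup\{+\infty\}$ is lower semicontinuous (lsc), and $L_0\le f$ is a real constant.

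**Definition 1** (Strong general dual function). A function $\phi:X\times X\to\mathbb R\cup\{+\infty\}$ is a *strong general dual function* of $f$ if
$$\phi(x,y)\le f(x),\qquad \phi(y,y)=f(y)\qquad\forall x,y\in X.$$
We call $\phi(\cdot,y)$ the *cut* generated at $y$.

We fix such a $\phi$. No continuity of the cuts is assumed unless stated.

**Definition 2** (Instance). An *instance* is a pair $(c,\ell)$ of lsc functions $X\to\mathbb R\cup\{+\infty\}$ with $\ell\le f$. Here $c$ is the first-stage cost and $\ell$ is the initial minorant. The instance is *feasible* if $v^\star=\min_X(c+f)$ is finite.

After cuts have been generated at $\hat x^1,\dots,\hat x^k$, the master problem is
$$\mathbf{MP}^k:\qquad LB_k=\inf_{x\in X}\ c(x)+m_k(x),\qquad m_k=\max\{\ell,\phi(\cdot,\hat x^1),\dots,\phi(\cdot,\hat x^k)\}.$$
As in Liu (2026), we assume that a finite infimum is attained. This is automatic for lsc cuts.

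**Algorithm 1** (Generalized Benders framework). Given $\varepsilon>0$, for $k=0,1,\dots$:

1. Solve $\mathbf{MP}^k$. If $LB_k=+\infty$, stop and report infeasibility. Otherwise let $x^{k+1}$ be an optimal solution.
2. Set $\hat x^{k+1}=x^{k+1}$, evaluate $f(\hat x^{k+1})$, and add the cut $\phi(\cdot,\hat x^{k+1})$.
3. Set $UB_{k+1}=\min_{i\le k+1}(c+f)(\hat x^i)$. If $UB_{k+1}-LB_k\le\varepsilon$, stop and return the best point.

A *run* is an execution with any choice of optimal solutions in step 1. Since $LB_k\le v^\star\le UB_{k+1}$, a finite run either proves infeasibility or returns an $\varepsilon$-optimal point.

The usual Benders master corresponds to $(c,L_0)$, and the algorithm of Liu (2026) to $(0,L_0)$. For a continuous real function $g\le f$, the instance $(-g,g)$ is Liu's algorithm applied to the objective $f-g$, the dual function $\phi-g$ and the lower bound $0$.

**Definition 3** (Uniform local strongness; Liu, 2026). The function $\phi$ is *uniformly locally strong* if for every $\varepsilon>0$ there is $\delta>0$ such that $d(x,y)<\delta$ implies $\phi(x,y)\ge f(x)-\varepsilon$, where $+\infty-\varepsilon=+\infty$.

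This property does not change when a real function of $x$ is added to $f$ and to all cuts. Liu's theorem is thus a guarantee for all costs at once. No condition of this kind can be necessary for one particular instance, because a run may never visit the region where the cuts are poor. We therefore ask which $\phi$ give termination on all instances.

## 3. Three examples

All three examples have $X=[0,1]$, and none is uniformly locally strong.

**Example 1.** Let $f(x)=1-x^2/2$, $\alpha>0$, and $\phi(x,y)=f(y)-\rho(y)|x-y|$ with
$$\rho(y)=4(1-2y)^{-\alpha}\ \text{ for } y<\tfrac12,\qquad \rho(y)=1\ \text{ for } y\ge\tfrac12 .$$
Liu's counterexample is the case $\alpha=1$. The slopes are unbounded for every $\alpha>0$. We will see that Algorithm 1 nevertheless terminates on all feasible instances exactly when $\alpha<1$.

**Example 2.** Let $f(x)=\min\{z:z\ge x,\ z\in\{0,1\}\}$, so that $f(0)=0$ and $f=1$ elsewhere. Take
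$$\phi(x,0)=0,\qquad \phi(x,y)=1-2|x-y|/y\quad(y>0),$$
with $c(x)=-x/3$ and $\ell=0$. Then $x^k=2^{1-k}$ for all $k$.

Indeed, $x^1=1$. After the cuts at $1,\frac12,\dots,y=2^{1-k}$, the model vanishes on $[0,y/2]$, is at least $2x/y-1$ on $[y/2,y]$, and is at least $1/3$ on $[y,1]$. So $y/2$ is the unique master solution. The upper bound stays at $2/3$, while $v^\star=0$.

**Example 3.** In Example 2, replace each cut with $y>0$ by $\max\{\phi(\cdot,y),f/2\}$. Along $y^k=4^{-k}$, every cut still underestimates $f$ by $1/2$ at every later point. Yet we will see that Algorithm 1 now terminates on all feasible instances.

Thus the cuts need not become accurate near a jump of $f$. It is enough that they detect the jump.

## 4. Sequential strongness

**Definition 4** (Sequential strongness). A *trap* consists of a convergent sequence $y^k\to x$ in $X$ and a real number $t$ such that

- (T1) $t\le f(x)$;
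- (T2) $t<\liminf_k f(y^k)$;
- (T3) $\limsup_k\phi(y^k,y^j)\le t$ for every $j$.

We say that $\phi$ is *sequentially strong* if it has no trap.

Equivalently, every convergent sequence $y^k\to x$ satisfies
$$\sup_j\ \limsup_{k\to\infty}\ \phi(y^k,y^j)\ \ge\ f(x),$$
with strict inequality whenever $\liminf_k f(y^k)>f(x)$. Note that a subsequence of a trap is a trap.

**Theorem 5.** *Suppose that $f\not\equiv+\infty$. The following are equivalent.*

*(a) $\phi$ is sequentially strong.*

*(b) For every feasible instance and every $\varepsilon>0$, every run of Algorithm 1 is finite.*

*(c) For every continuous $g:X\to\mathbb R$ with $g\le f$ and every $\varepsilon>0$, every run on the instance $(-g,g)$ is finite.*

*If $f$ is continuous, then (c) may be restricted to functions $g=s-M\,d(\cdot,z)^2$ with $s\in\mathbb R$, $M\ge0$ and $z\in X$.*

*Proof.* (a)⇒(b). Suppose that a run is infinite. The values $LB_k$ are nondecreasing, so they have a finite limit $\lambda\le v^\star$. The functions $c$ and $\ell$ are bounded below, and $c(x^k)+\ell(x^k)\le\lambda$. Hence $c(x^k)$ is bounded.

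Choose a subsequence $(y^k)$ of the iterates with $y^k\to x$ and $c(y^k)\to\bar c\in\mathbb R$. Put $t=\lambda-\bar c$. Since $c$ is lsc,
$$\lambda\le v^\star\le c(x)+f(x)\le\bar c+f(x),$$
which is (T1). The stopping test always fails, so $(c+f)(x^{i+1})>LB_i+\varepsilon$ for all $i$. Therefore $\liminf_k f(y^k)\ge t+\varepsilon$, which gives (T2). For $j<k$, the cut at $y^j$ belongs to the master problem that produced $y^k$. Hence $c(y^k)+\phi(y^k,y^j)\le\lambda$, which gives (T3). We have found a trap.

(b)⇒(c) is immediate.

(c)⇒(a). Suppose that there is a trap. Choose $\gamma>0$ with $t+2\gamma<\liminf_kf(y^k)$ and put $t_k=t+\gamma/k$. Using (T3), select terms one at a time to obtain a subsequence with
$$f(y^k)>t+2\gamma\quad\forall k,\qquad\qquad \phi(y^k,y^j)\le t_k\quad\forall j<k. \tag{1}$$
The terms are distinct, because $\phi(y^j,y^j)=f(y^j)>t+2\gamma$. After deleting at most one term, which preserves (1), they also differ from $x$.

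Define $u(y^k)=t_k$, $u(x)=t$, and $u=\min\{t,L_0\}$ elsewhere. Each superlevel set of $u$ is finite, or equals $\{x,y^1,y^2,\dots\}$, or equals $X$. So $u$ is upper semicontinuous. By (T1) and (1), it lies below the real lsc function $\min\{f,t+\gamma\}$.

Hahn's insertion theorem states that, on a metric space, a continuous function can be placed between a real upper semicontinuous function and a real lsc function above it (see Tong, 1952). We obtain a continuous $g$ with
$$g\le\min\{f,t+\gamma\},\qquad g(y^k)\ge t_k\quad\forall k. \tag{2}$$

On the instance $(-g,g)$, the master objective $m_k-g$ is nonnegative. After the cuts at $y^1,\dots,y^k$, it vanishes at $y^{k+1}$ by (1) and (2). Thus $y^1,y^2,\dots$ are successive master solutions, with $LB_k=0$. Since $(f-g)(y^k)>\gamma$ for all $k$, this run is infinite for $\varepsilon=\gamma$.

Finally, let $f$ be continuous. Then $f(x)>t+2\gamma$, so $f>t+\gamma$ near $x$. For large $M$, the function $g=t+\gamma-M\,d(\cdot,x)^2$ is therefore a minorant of $f$. Since $g(y^k)\to t+\gamma$, it satisfies (2) for all large $k$. Starting the sequence there gives an infinite run as before. ∎

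**Remark 1.** The run constructed above uses ties, as does Liu's counterexample. Ties are not needed to refute (b). Keep $\ell=g$, and set $c(y^k)=-g(y^k)-\gamma/(2k)$, $c(x)=-g(x)$, and $c=+\infty$ elsewhere. Then $y^{k+1}$ is the unique solution of $\mathbf{MP}^k$, and the gap always exceeds $\gamma/2$. If this instance is infeasible, lower $c(x)$ no further and instead assign a sufficiently large finite cost to one point where $f$ is finite.

Infeasible instances are governed by a different condition.

**Proposition 6.** *Every run on every infeasible instance is finite if and only if the following holds:*

*(F) every infinite sequence $(y^k)$ in $\{f=+\infty\}$ has indices $j<k$ with $\phi(y^k,y^j)=+\infty$.*

*Proof.* In an infinite run on an infeasible instance, all master values are finite. Thus $c(x^k)<+\infty$, which forces $f(x^k)=+\infty$, and $\phi(x^k,x^j)<+\infty$ for $j<k$. So (F) fails.

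Conversely, let $(y^k)$ violate (F). Its terms are distinct by strongness, and
$$\mu_k=\max\{L_0,\phi(y^k,y^1),\dots,\phi(y^k,y^{k-1})\}$$
is finite. Set $M_1=0$ and $M_{k+1}=M_k+\mu_k-L_0+1$. Let $c(y^k)=M_k$ and $c=+\infty$ elsewhere. This function is lsc because its sublevel sets are finite, and $(c,L_0)$ is infeasible.

After the cuts at $y^1,\dots,y^{k-1}$, the master objective is $+\infty$ at these points. It equals $M_k+\mu_k$ at $y^k$ and is at least $M_{k+1}+L_0>M_k+\mu_k$ at later points. The run therefore visits every $y^k$ and never stops. ∎

### 4.1. Earlier conditions

**Corollary 7.** *If $\phi$ is uniformly locally strong, or has only finitely many distinct cuts, then it is sequentially strong and satisfies (F).*

*Proof.* Let $\phi$ be uniformly locally strong and suppose that it has a trap. Choose $\varepsilon>0$ with $t+\varepsilon<\liminf_kf(y^k)$, and take $\delta$ from Definition 3. For large $j$ and all $k\ge j$ we have $d(y^k,y^j)<\delta$, so $\phi(y^k,y^j)\ge f(y^k)-\varepsilon$. This contradicts (T3). Condition (F) holds because every sequence in $X$ has two terms at distance less than $\delta$.

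If there are finitely many cuts, infinitely many terms of any sequence share one cut. For two such terms, $\phi(y^k,y^j)=f(y^k)$. This excludes traps and gives (F). ∎

Theorem 5 and Proposition 6 thus contain Liu (2026, Theorem 5), the finite-domain case, and the classical case of finitely many extreme dual solutions.

The extension is strict, since Example 3 has no trap. At a limit $x>0$, (T2) gives $t<1$, while $\lim_k\phi(y^k,y^j)=\phi(x,y^j)\to1$ as $j\to\infty$. At $x=0$, (T1) and the nonnegativity of the cuts force $t=0$. Then (T2) gives $y^k>0$ for large $k$, so $\phi(y^k,y^j)\ge1/2$ for large $j$ and $k$. Both cases contradict (T3).

### 4.2. Continuous cuts

For continuous cuts the double limit collapses, and necessity holds for the usual Benders master.

**Theorem 8.** *Suppose that every cut is real-valued and continuous, and that $L_0<\min f$. The following are equivalent.*

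*(a) $\phi$ is sequentially strong.*

*(b) For every $x\in X$,*
$$\lim_{y\to x}\big[\phi(y,y)-\phi(x,y)\big]=0. \tag{3}$$

*(c) For every continuous $c:X\to\mathbb R$ and every $\varepsilon>0$, every run on $(c,L_0)$ is finite.*

*If (3) fails at some point, there are a continuous $c$ and an $\varepsilon>0$ such that the run on $(c,L_0)$ is infinite and each of its master problems has a unique solution.*

*Proof.* By continuity, a trap satisfies $\phi(x,y^j)\le t<\liminf_k f(y^k)$ for all $j$, which contradicts (3). So (b) implies (a), and (a) implies (c) by Theorem 5. It remains to prove the last statement.

Suppose that (3) fails at $\bar x$. We have $f(y)-\phi(\bar x,y)\ge f(y)-f(\bar x)$, and $f$ is lsc. Hence there is a sequence $z^i\to\bar x$ along which $f(z^i)-\phi(\bar x,z^i)$ stays above a positive constant. Passing to a subsequence, assume that
$$f(z^i)\to a\in[f(\bar x),+\infty],\qquad \max\{L_0,\phi(\bar x,z^i)\}\to b\in[L_0,f(\bar x)].$$
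If $a=b$, both equal $f(\bar x)>L_0$, and then $f(z^i)-\phi(\bar x,z^i)\to0$. So $b<a$. After discarding finitely many terms, there are $t\in\mathbb R$ and $\gamma>0$ with
$$\max\{L_0,\phi(\bar x,z^i)\}\le t,\qquad f(z^i)>t+2\gamma\qquad\forall i. \tag{4}$$

We first choose the iterates, and then a cost that produces them. Given $y^1,\dots,y^k$, with $k\ge0$, let
$$m_k=\max\{L_0,\phi(\cdot,y^1),\dots,\phi(\cdot,y^k)\},\qquad \lambda_k=m_k(\bar x)+\gamma(1-2^{-k}),\qquad u_k=\lambda_k-m_k .$$
The $u_k$ are continuous, $u_0=0$, and $u_k(\bar x)=\gamma(1-2^{-k})$ is strictly increasing in $k$. We can therefore choose $y^{k+1}$ among the $z^i$ so that $d(y^{k+1},\bar x)<2^{-k}$ and
$$u_k(y^{k+1})>u_i(y^{k+1})\qquad\forall i<k. \tag{5}$$
By (4), the $\lambda_k$ increase to a limit $\lambda\le t+\gamma$. For $i>k$, strongness gives $m_i(y^{k+1})=f(y^{k+1})>t+2\gamma$. Hence
$$u_i(y^{k+1})<0=u_0(y^{k+1})\le u_k(y^{k+1})\qquad\forall i>k. \tag{6}$$

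Let $u=\sup_ku_k\ge0$. For $i\ge k$ we have $m_i\ge m_k$, so $u_i\le u_k+\lambda-\lambda_k$. Thus $\max_{i\le k}u_i$ converges uniformly to $u$, and $u$ is continuous.

The set $Y=\{\bar x,y^1,y^2,\dots\}$ is closed. Define $c=u+d(\cdot,Y)$. Then
$$c+m_k=\lambda_k+(u-u_k)+d(\cdot,Y)\ \ge\ \lambda_k,$$
with equality exactly at the points of $Y$ where $u=u_k$. By (5) and (6), $u(y^{i+1})=u_k(y^{i+1})$ holds if and only if $i=k$. Also $u(\bar x)=\gamma>u_k(\bar x)$. So $y^{k+1}$ is the unique solution of $\mathbf{MP}^k$.

Finally, $LB_k=\lambda_k\le t+\gamma$, whereas $(c+f)(y^i)>t+2\gamma$ for all $i$. The run is infinite for $\varepsilon=\gamma$. ∎

The envelope $u$ is in the spirit of Rockafellar's (1966) construction of a potential from prescribed subgradients.

Condition (3) involves only $\phi$. It is the equicontinuity of Liu (2026, Definition 7), except that $\delta$ may depend on the point $x$ at which the cut is evaluated, and no Lipschitz assumption on $f$ is needed. Letting $\delta$ depend on the generating point instead gives only continuity of each cut at that point, which is insufficient.

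For reverse norm cuts $\phi(x,y)=f(y)-\rho(y)d(x,y)$, condition (3) says that $\rho(y)\,d(x,y)\to0$ as $y\to x$. In Example 1 this holds exactly when $\alpha<1$, so Liu's counterexample lies on the threshold.

**Corollary 9.** *Let $f$ be real-valued and discontinuous, and let $L_0<\min f$. For every strong general dual function with continuous cuts, there are a continuous $c$ and an $\varepsilon>0$ for which Algorithm 1 does not terminate on $(c,L_0)$.*

*Proof.* Since $f(y)\le f(x)+[\phi(y,y)-\phi(x,y)]$, condition (3) would make $f$ upper semicontinuous, hence continuous. Apply Theorem 8. ∎

This applies to strong reverse norm, augmented Lagrangian and ReLU cuts, however their coefficients are chosen as functions of the generating point.

## 5. Rounded generating points

By Corollary 9, continuous cuts for a discontinuous $f$ require a change in the algorithm if it is to work for all costs. We change only the generating point in step 2.

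Let $\|\cdot\|$ be the maximum norm on $\mathbb R^n$. Let $H$ be a finite set of affine functions $h(x)=a^\top x-b$ with $\|a\|_1=1$. A *face* is a class of points on which the functions in $H$ have a fixed sign pattern. We assume that the compact set $X\subset\mathbb R^n$ is a union of faces. Every bounded mixed-integer polyhedral set has this form for some $H$. Put
$$\sigma(y)=\min\big(\{1\}\cup\{|h(y)|:h\in H,\ h(y)\ne0\}\big).$$
If $\|x-y\|<\sigma(y)$, each $h$ that is nonzero at $y$ has the same sign at $x$. Therefore
$$\|x-y\|<\sigma(y)\quad\Longrightarrow\quad y\text{ lies in the closure of the face of }x. \tag{7}$$

**Definition 10** (Controlled slopes). The function $\phi$ has *controlled slopes* with constant $K\ge1$ if, for all $x,y\in X$ with $\|x-y\|\le\sigma(y)/K$,
$$\phi(x,y)\ge f(y)-K\,\frac{\|x-y\|}{\sigma(y)} .$$

For $f(y)=+\infty$, this asks that the cut exclude such points $x$. Liu's counterexample and Example 2 have controlled slopes with $K=2$ and $H=\{x,\,x-\frac12,\,x-1\}$.

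Fix $\delta\in(0,1/4]$. For $x\in X$ and $D\ge0$, let $H_D(x)=\{h\in H:|h(x)|\le D\}$, and let $F_D(x)\subseteq\mathbb R^n$ be the common zero set of these functions. The *candidates* for $x$ are its orthogonal projections onto the non-empty sets $F_D(x)$. There are at most $|H|+1$ of them.

A candidate $y$ is *admissible* if $\|x-y\|\le\delta\sigma(y)$. The point $x$ itself is admissible, and every admissible candidate lies in $X$ by (7). Let $R(x)$ be an admissible candidate with the largest value of $\sigma$.

**Algorithm 2** (Rounded framework). Run Algorithm 1 with $\hat x^{k+1}=R(x^{k+1})$ in step 2.

### 5.1. Iteration bound

**Theorem 11.** *Suppose that $\phi$ has controlled slopes with constant $K$ and that $c:X\to\mathbb R$ is $K$-Lipschitz. Let $0<\varepsilon\le1$ and $\delta=\varepsilon/(4K)$. For every initial minorant, Algorithm 2 stops within*
$$A\,\varepsilon^{-n(n+1)/2}\log(2/\varepsilon)$$
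*iterations, where $A$ depends only on $X$, $H$ and $K$.*

The proof rests on a packing estimate. Rounding at a gap between scales is a familiar device; see Frank and Tardos (1987).

**Lemma 12.** *Write $r(x)=\sigma(R(x))$. If $x^1,\dots,x^N\in X$ satisfy $\|x^k-x^j\|>\delta\,r(x^j)$ for all $j<k$, then $N=O(\delta^{-n(n+1)/2}\log(1/\delta))$, with a constant depending only on $X$ and $H$.*

*Proof.* There is $C\ge1$ such that, for $x\in X$ and $0\le D<1/C$, the set $F_D(x)$ is non-empty and the projection of $x$ onto it is within $CD$ of $x$. Indeed, $H$ has finitely many subsets. For a subset without a common zero, $\max|h|$ has a positive minimum on $X$. For a subset with a common zero, the displacement of the projection is a linear function of the residuals.

Put $\theta=\delta/(2C)$, and let $q_x(D)$ be the rank of the gradients of $H_D(x)$. We claim that
$$2r(x)<D<1/C\quad\Longrightarrow\quad q_x(\theta D)<q_x(D). \tag{8}$$
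Otherwise the non-empty affine spaces $F_D(x)\subseteq F_{\theta D}(x)$ have equal dimension, so they coincide. The projection $y$ of $x$ onto this space satisfies $\|x-y\|\le C\theta D=\delta D/2$. If $h(y)\neq0$, then $h\notin H_D(x)$, so $|h(y)|>D-\delta D/2\ge D/2$. Thus $\sigma(y)\ge D/2>r(x)$ and $y$ is admissible, contradicting the choice of $R(x)$.

Group the points by the number $a\in\{1,\frac12,\frac14,\dots\}$ with $a/2<r(x)\le a$. Fix a non-empty group and put $D_i=4a\,\theta^{1-i}$ for $i\ge1$. By (8) and induction, each $x$ in the group satisfies $q_x(D_i)\ge i$ whenever $D_i<1/C$. Ranks are at most $n$, so $D_{n+1}\ge1/C$, that is, $a\ge\theta^n/(4C)$. Hence there are $O(\log(1/\delta))$ groups.

Let $e\le n$ be the number of indices $i$ with $D_i<1/C$. For each $x$ in the group, choose successively $g_i\in H_{D_i}(x)$, $i=1,\dots,e$, with linearly independent gradients. Add coordinate functions $g_{e+1},\dots,g_n$ to obtain an invertible affine map $g=(g_1,\dots,g_n)$. With $B=\max\{1,\max_{z\in X}\|z\|\}$, we have
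$$|g_i(x)|\le BC\,D_i,\qquad i=1,\dots,n. \tag{9}$$
For $i>e$ this uses $CD_i\ge1$.

At most $(|H|+n)^n$ maps $g$ can occur, and their inverses have a common Lipschitz constant $C'$. Points in the group are pairwise more than $\delta a/2$ apart. Those sharing a map $g$ therefore have images in the box (9) that are more than $\delta a/(2C')$ apart. Their number is at most
$$\prod_{i=1}^n\Big(1+\frac{4BCC'D_i}{\delta a}\Big)=O\Big(\prod_{i=1}^n\delta^{-i}\Big)=O\big(\delta^{-n(n+1)/2}\big).$$
Summing over the maps and the groups proves the lemma. ∎

*Proof of Theorem 11.* Suppose that $\|x^k-x^j\|\le\delta r(x^j)$ for some $j<k$, and put $y=\hat x^j$. Then
$$\|x^k-y\|\le2\delta\sigma(y)\le\sigma(y)/K.$$
The cut at $y$ belongs to $\mathbf{MP}^{k-1}$, and $\sigma(y)\le1$. Hence
$$LB_{k-1}\ge c(x^k)+\phi(x^k,y)\ge c(y)+f(y)-4K\delta\ge UB_k-\varepsilon .$$
Since $LB_{k-1}$ is finite, the algorithm stops at this iteration. All master solutions except possibly the last therefore satisfy the hypothesis of Lemma 12. ∎

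### 5.2. Lower bound

The exponent and the logarithm are both necessary, whatever rule selects the generating points.

**Proposition 13.** *Let $X=[0,1]^n$, $H=\{x_i,\,x_i-1:1\le i\le n\}$, $f\equiv1$, $c=\ell=0$, and $\phi(x,y)=1-\|x-y\|/\sigma(y)$. Then $\phi$ has controlled slopes with $K=1$. For $0<\varepsilon\le1/128$, any master problem with value at least $1-\varepsilon$ contains at least*
$$(8\varepsilon)^{-n(n+1)/2}\,\Big\lfloor\log_{16}\frac1{8\varepsilon}\Big\rfloor$$
*cuts.*

*Proof.* The first claim is immediate. Say that $y$ *covers* $x$ if $\|x-y\|\le\varepsilon\sigma(y)$. The master value is at least $1-\varepsilon$ only if the generating points cover $X$.

Put $\theta=8\varepsilon$. For each $a=16^{-m}\ge\theta$ with integer $m\ge1$, consider the box
$$Q_a=\prod_{i=1}^n\,[a\theta^{i-1},\,2a\theta^{i-1}].$$
Suppose that $y$ covers some $x\in Q_a$. Then $y_1\ge a-\varepsilon>0$. If $y_i>0$, then $\sigma(y)\le y_i\le x_i+\varepsilon\sigma(y)$, so $\sigma(y)\le2x_i$. For $i<n$ this gives $y_{i+1}\ge x_{i+1}-2\varepsilon x_i>0$, because $x_{i+1}\ge4\varepsilon x_i$. By induction, all coordinates of $y$ are positive and $\sigma(y)\le2x_n$.

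The coordinates of $y$ are also below $1/2$. Hence $\sigma(y)=\min_iy_i\ge x_n-\varepsilon\sigma(y)$, and so
$$\tfrac12a\theta^{n-1}\le\sigma(y)\le4a\theta^{n-1}.$$
These ranges are disjoint for different $a$, so $y$ covers points of only one box. It covers a cube of side at most $8\varepsilon a\theta^{n-1}=a\theta^n$, while $Q_a$ has volume $a^n\theta^{n(n-1)/2}$. Each box therefore needs at least $\theta^{-n(n+1)/2}$ generating points, and there are $\lfloor\log_{16}(1/\theta)\rfloor$ boxes. ∎

This is a lower bound for the class of Definition 10. Better cuts can need fewer iterations. For instance, under an exact penalization assumption, the regularized subproblems of Zhang and Sun (2022) yield uniformly Lipschitz cuts and the exponent $n$.

### 5.3. Mixed-integer linear subproblems

Let $X$ be a bounded mixed-integer polyhedral set. Let $f$ be the value function of a mixed-integer linear program with bounded integer variables and right-hand side affine in $x$, and assume that $f$ is finite on $X$. Then $f$ is the minimum of finitely many polyhedral convex functions on $X$. So there is an $H$ for which $X$ is a union of faces and $f$ is affine on each of them.

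Let $\rho^\star(y)$ be the least $\rho\ge0$ for which $f(y)-\rho\|\cdot-y\|\le f$ on $X$.

**Corollary 14.** *Suppose that $f$ is finite and affine on each face of $X$. Then $\rho^\star(y)\le K_0/\sigma(y)$ for some constant $K_0$. If there is a constant $\kappa$ such that*
$$\phi(x,y)\ge f(y)-\kappa\,(1+\rho^\star(y))\,\|x-y\|\qquad\forall x,y\in X,$$
*then Theorem 11 applies to every Lipschitz cost, with $K$ large enough.*

*Proof.* Let $\Lambda$ bound the Lipschitz constants of the affine pieces, and let $\Omega=\sup f-\inf f<\infty$. If $\|x-y\|<\sigma(y)$, then by (7) and lower semicontinuity, $f(y)$ is at most the value at $y$ of the affine piece on the face of $x$. Thus $f(y)-f(x)\le\Lambda\|x-y\|$. Otherwise $f(y)-f(x)\le\Omega\|x-y\|/\sigma(y)$.

Take $K_0=\max\{\Lambda,\Omega\}$. Since $\sigma\le1$, Definition 10 holds for every $K\ge\max\{1,\kappa(1+K_0)\}$. ∎

If $f$ is discontinuous, the same continuous cuts thus fail in Algorithm 1 for some continuous cost, and succeed in Algorithm 2 for every Lipschitz cost. Example 2 shows both behaviours with one linear cost.

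## 6. Conclusion

On a compact metric master domain, sequential strongness is exactly the condition under which generalized Benders decomposition terminates on all feasible instances, and (F) plays the same role for infeasible ones. For continuous cuts, sequential strongness is the pointwise limit (3), which forces the value function to be continuous. With Lipschitz costs and controlled slopes, rounding gives termination even when (3) fails, and the worst-case number of iterations is of order $\varepsilon^{-n(n+1)/2}\log(1/\varepsilon)$.

These results have limits. The necessity statements range over nonlinear costs, and we do not characterize termination for linear costs alone. Algorithm 2 needs the arrangement $H$, which may be large, and a bound on $K$. Cuts that are not strong or that depend on the current model, such as the scaled cuts of van der Laan and Romeijnders (2024), lie outside the framework.
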